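\documentclass[journal,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Uniqueness Theorems for Third-Order FROG and a Zero-Free Ambiguity of Second-Harmonic FROG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frequency-resolved optical gating (FROG) characterizes an ultra-short laser pulse by a spectrogram whose window is made from the pulse itself. The existing uniqueness theory concerns second-harmonic and blind FROG. We treat the third-order versions, in continuous time and without a measurement of the power spectrum. We prove that the polarization-gating trace determines, up to a global phase and a shift, every pulse of finite duration whose support is symmetric (for instance, an interval) and whose phase has a limit at one of its two ends. No smoothness or genericity is needed, and the pulse is given by an explicit formula. The statement fails on every non-symmetric support. The self-diffraction and third-harmonic traces determine every pulse whose support is a bounded interval, whose phase is continuous and whose edges follow power laws. We deduce that each of the three traces determines a dense $G_\delta$ set of pulses in $L^2\cap L^4$, with no limit on duration or bandwidth. In the opposite direction, we construct two inequivalent Schwartz pulses, with no zeros in time or in frequency, that have the same second-harmonic trace, the same power spectrum and the same temporal intensity.
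\end{abstract}

\section{Introduction}

Optical detectors record intensity and lose phase. Recovering a signal from the magnitude of its Fourier transform is known as \emph{phase retrieval}, and in one dimension it typically has many unrelated solutions \cite{beinert}. The difficulty is acute for ultra-short laser pulses, since there is usually no shorter, known event against which the pulse could be measured.

Frequency-resolved optical gating (FROG) lets the pulse gate itself in a nonlinear medium and records the spectrum of the product at every delay \cite{kane,trebino97}. The resulting image is called the \emph{trace}, and its form depends on the nonlinearity. With second-harmonic generation (SHG) it is quartic in the pulse. With polarization gating (PG), self-diffraction (SD) and third-harmonic generation (THG) it has degree six. These third-order methods are widely used because they reveal the direction of time, which SHG FROG does not \cite{trebino97,jafari}.

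The classical argument for uniqueness is an analogy with two-dimensional phase retrieval \cite{trebino93}; see \cite{review} for a recent account. Seifert, Stolz and Tasche \cite{seifert} studied uniqueness when power spectra are measured as well. Bendory, Sidorenko and Eldar \cite{bse} formulated the discrete problem and addressed almost all band-limited signals with known power spectra. Bendory, Edidin and Eldar \cite{bee} then showed that $3B$ samples of the SHG trace alone determine a generic signal of bandwidth $B$. Later work covers generic signal--window pairs \cite{blind}, generic analytic signals \cite{li}, and certificates for convex recovery \cite{pinilla}. All of this concerns SHG or blind FROG. Uniqueness for the third-order nonlinearities was raised as an open question in \cite{bse}, and we know of no theorem on it. Results on generic signal--window pairs do not answer it, because a pair such as $(x,|x|^2)$ is not generic.

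Our first contribution is a uniqueness theory for third-order FROG. The PG trace determines \emph{every} pulse of finite duration that has a symmetric support and a phase that converges at one end. Only the support must be symmetric: the amplitude on it is arbitrary, and so is the phase away from that end. The pulse is unique among all signals in $L^2\cap L^4$, and it is recovered by a formula. The condition on the support cannot be weakened. For SD and THG we obtain uniqueness for gap-free pulses of finite duration with continuous phase and power-law edges. A compactness argument then removes all support assumptions for a Baire-generic pulse.

Our second contribution concerns the belief, recorded in \cite{bse}, that the SHG trace and the power spectrum together determine a pulse. The familiar exceptions consist of components that are well separated in time or in frequency \cite{trebino97,keusters}. It is therefore natural to expect uniqueness once such gaps are excluded. We show that this is false, even for Schwartz pulses that vanish nowhere in either domain, and even when the temporal intensity is also given.

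Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:pg}--\ref{sec:shg} contain the proofs, and Section~\ref{sec:disc} describes what remains open.

\section{Model and Background}\label{sec:model}

We write $\hat f(\omega)=\int f(t)e^{-2\pi j\omega t}dt$. For $f,g\in L^2(\R)$, the gated signal and the trace are
\begin{equation}\label{eq:trace}
y_\tau(t)=f(t)g(t+\tau),\qquad Z(\omega,\tau)=|\hat y_\tau(\omega)|^2 .
\end{equation}
The function $Z$ is continuous, and we assume that it is known on all of $\R^2$. Each FROG geometry builds the pair $(f,g)$ from the pulse $x$:\footnote{The PG gate is printed as $|x|$ in \cite{bse}. We use the gate $|x|^2$ produced by the Kerr effect \cite{kane,trebino97}. Transient-grating FROG gives the PG or the SD trace, depending on which beam is delayed.}
\[
\begin{array}{ll}
\text{SHG: }(x,\,x), & \quad\text{PG: }(x,\,|x|^2),\\[2pt]
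\text{SD: }(x^2,\,\overline{x}), & \quad\text{THG: }(x^2,\,x).
\end{array}
\]
In the third-order cases, $f$ and $g$ lie in $L^2$ exactly when $x$ lies in the Banach space $X=L^2(\R)\cap L^4(\R)$, normed by $\|x\|_2+\|x\|_4$. A \emph{pulse} is a nonzero element of $X$.

Plancherel's theorem gives the two marginals
\begin{align}
\int Z(\omega,\tau)\,d\omega&=\int |f(t)|^2|g(t+\tau)|^2dt,\label{eq:m1}\\
\int Z(\omega,\tau)\,d\tau&=\big(|\hat f|^2*|\hat g|^2\big)(\omega).\label{eq:m2}
\end{align}
Hence $\|Z\|_1=\|f\|_2^2\|g\|_2^2$, and in each third-order geometry
\begin{equation}\label{eq:energy}
\|Z\|_1=\|x\|_2^2\,\|x\|_4^4 .
\end{equation}

The \emph{support} of a pulse is the set $S=\{x\neq0\}$, taken up to null sets. The pulse has \emph{finite duration} $T$ if, after a shift, the smallest closed interval containing $S$ up to a null set is $[0,T]$. We always make this shift. The support is \emph{symmetric} if $S=T-S$. The phase \emph{converges at the leading end} if $x(t)/|x(t)|$ has an essential limit as $t\downarrow0$ within $S$. The trailing end $t\uparrow T$ is treated likewise. For example, the phase converges at an end if the instantaneous frequency is integrable near it.

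Our positive results read the pulse from the boundary of a correlation function. This idea is classical for discrete two-dimensional phase retrieval \cite{hayes,fienup}, and the recursion of \cite{bee} likewise starts at the edge of the band. In continuous time there is no first sample, the pulse may vanish to infinite order at its ends, and a competing solution may oscillate there arbitrarily. For PG FROG we overcome this because the trace itself measures the quantity that has to be controlled.

The counterexample uses functions with periodic gaps in both time and frequency; for such functions see \cite{melenk}, and see \cite{holes} for recent constructions of holes in ambiguity functions. Supports with few additive relations are a known source of radar ambiguities \cite{bgj}. Our way of covering both axes while avoiding such relations is inspired by the constructions of sets with many differences and few sums \cite{ruzsa}.

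\section{Uniqueness Results}\label{sec:results}

We begin with the well-known symmetries of the traces. They are verified in the Appendix.

\begin{prop}\label{prop:trivial}
In all four geometries:
\begin{enumerate}
\item $e^{j\psi}x(t-t_0)$ has the same trace as $x$, for all $\psi,t_0\in\R$;
\item the conjugate reflection $\overline{x(-t)}$ has the trace $Z(\omega,-\tau)$, which equals $Z(\omega,\tau)$ whenever $f=g$.
\end{enumerate}
\end{prop}

Write $x'\sim x$ if $x'(t)=e^{j\psi}x(t-t_0)$ for some $\psi,t_0$. A pulse $x$ is \emph{determined} by a third-order trace if every $x'\in X$ with the same trace satisfies $x'\sim x$. In particular, nothing is assumed about the duration, support or regularity of $x'$. Throughout, a prime marks objects that belong to $x'$.

\begin{thm}\label{thm:pg}
Let $S\subset\R$ be a bounded set of positive measure. The following are equivalent:
\begin{enumerate}
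\item $S$ is symmetric;
\item every pulse with support $S$ whose phase converges at one of its ends is determined by its PG trace.
\end{enumerate}
\end{thm}

The theorem covers pulses without gaps, including those with zeros and phase jumps. It also covers trains of equally spaced, equally long sub-pulses of arbitrary shapes.

The proof gives an inversion formula. Suppose that $S$ is symmetric and that the phase converges at the leading end, and fix the global phase so that $x/|x|\to1$ there. Let $R(\cdot,\tau)$ be the inverse Fourier transform of $Z(\cdot,\tau)$. Then the limit
\begin{equation}\label{eq:inv1}
P(s)=\lim_{a\uparrow T,\ Z(0,a)>0}\ \frac{R(s,a-s)}{\sqrt{Z(0,a)}}
\end{equation}
exists in $L^1$, and
\begin{equation}\label{eq:inv2}
x(s)=P(s)\,\frac{|P(T-s)|^{2/3}}{|P(s)|^{4/3}}
\end{equation}
where $P(s)\ne0$, while $x(s)=0$ elsewhere. In the discrete model of \cite{bse} no limit is needed.

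\begin{cor}\label{cor:discrete}
Let $3T<N$, and let $\mathbf{x}\in\C^N$ have support $S$ with $0\in S\subset\{0,\dots,T\}$ and $S=T-S$. Then the periodic PG trace
\[
\mathbf{Z}[k,m]=\Big|\sum_{n=0}^{N-1}\mathbf{x}[n]\,|\mathbf{x}[n+m]|^2e^{-2\pi jkn/N}\Big|^2
\]
determines $\mathbf{x}$ within $\C^N$, up to a global phase and a cyclic shift.
\end{cor}

For the other two geometries, call a pulse \emph{regular} if, after a shift, it vanishes outside some $[0,T]$ and equals $Ae^{j\phi}$ there, with $A>0$ almost everywhere and $\phi$ continuous on $[0,T]$. It has \emph{power-law edges} if, for some $\alpha,\beta\geq0$, the ratios $A(t)/t^\alpha$ and $A(T-t)/t^\beta$ stay between two positive constants for small $t>0$.

\begin{thm}\label{thm:sd}
Consider either SD or THG FROG.
\begin{enumerate}
\item Every regular pulse with power-law edges is determined by its trace.
\item Any two regular pulses $x,x'$ with the same trace satisfy $x'\sim x$.
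\end{enumerate}
\end{thm}

Here some condition on the interior phase is needed. Suppose that $x$ takes cube roots of unity as its values on $[0,T]$, so that $x^2=\overline x$. Replace $x$ by $x(-t)$ for THG, or by $\overline{x(-t)}$ for SD. This replaces $y_\tau(t)$ by $\overline{y_\tau(-t-\tau)}$ and so preserves the trace. A single off-center phase jump of $2\pi/3$ therefore creates an ambiguity.

The next result makes no assumption on support in either domain. Let
\[
\dist(x,x')=\inf_{\psi,t_0}\big\|x'-e^{j\psi}x(\cdot-t_0)\big\|_X .
\]

\begin{thm}\label{thm:generic}
For each of PG, SD and THG FROG, the pulses that are determined by their trace form a dense $G_\delta$ subset of $X$. If $x$ is such a pulse and the traces of $x_n\in X$ converge in $L^1(\R^2)$ to the trace of $x$, then $\dist(x,x_n)\to0$.
\end{thm}

Time-limited and band-limited pulses form a meager set, so the theorem reaches well beyond both classes. Finally, we turn to SHG FROG.

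\begin{thm}\label{thm:shg}
There are Schwartz functions $x_+$ and $x_-$ such that
\begin{enumerate}
\item $x_+$ and $x_-$ have the same SHG trace;
\item $|x_+(t)|=|x_-(t)|>0$ for every $t\in\R$;
\item $|\hat x_+(\omega)|=|\hat x_-(\omega)|>0$ for every $\omega\in\R$;
\item $x_-$ cannot be obtained from $x_+$ by any combination of global phase, shift and conjugate reflection.
\end{enumerate}
\end{thm}

The result of \cite{seifert} is sometimes summarized as saying that the continuous trace and the power spectrum determine the signal; see \cite{bee}. By Theorem~\ref{thm:shg}, any such statement requires more than smoothness, rapid decay and absence of zeros. There is no conflict with \cite{bse,bee}, which concern generic band-limited vectors.

\section{Proof of Theorem \ref{thm:pg}}\label{sec:pg}

At a delay close to $T$, the two ends of the pulse overlap on a very short interval. We use this overlap as an approximate delta function that samples the rest of the pulse. The first two lemmas apply to all geometries.

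\begin{lem}\label{lem:duration}
If $x$ has duration $T$, so does every $x'\in X$ with the same trace. Moreover, $y_a\neq0$ for some $a<T$ arbitrarily close to $T$.
\end{lem}

\begin{proof}
The marginal \eqref{eq:m1} is the density of the image of the positive measure $|f(t_1)|^2|g(t_2)|^2dt_1dt_2$ under $(t_1,t_2)\mapsto t_2-t_1$. Its closed support is the closure of $C-C$, where $C$ is the closed essential support of the pulse. The supremum of this set is the diameter of $C$. Both claims follow.
\end{proof}

We may thus assume that $f,g,f',g'$ all vanish outside $[0,T]$. Define
\begin{equation}\label{eq:nuP}
\nu_a(t)=\overline{f(t)}\,g(t+a),\qquad P(s)=f(s)\,\overline{g(T-s)} .
\end{equation}
Both functions are integrable, and $\nu_a$ vanishes outside $[0,T-a]$.

\begin{lem}\label{lem:edge}
Let $(f,g)$ and $(f',g')$ be pairs in $L^2$ that vanish outside $[0,T]$ and have the same trace. Suppose that $a_n\uparrow T$, that $m_n:=\widehat{\nu_{a_n}}(0)\neq0$, and that for some constant $M$,
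\begin{equation}\label{eq:bound}
\|\widehat{\nu_{a_n}}\|_\infty+\|\widehat{\nu'_{a_n}}\|_\infty\leq M|m_n| .
\end{equation}
Then $P=cP'$ almost everywhere, where $c$ is any limit point of the bounded sequence $\widehat{\nu'_{a_n}}(0)/m_n$.
\end{lem}

\begin{proof}
For each $\tau$, the function $Z(\cdot,\tau)$ is the Fourier transform of the integrable function
\[
R(s,\tau)=\int y_\tau(t+s)\overline{y_\tau(t)}\,dt .
\]
Put $K_a(s)=R(s,a-s)$. Regrouping the four factors gives
\begin{equation}\label{eq:K}
K_a(s)=\int \nu_a(t)\,f(t+s)\,\overline{g(t+a-s)}\,dt .
\end{equation}
The integrand is absolutely integrable in $(s,t)$ for every $a$. By the theorems of Fubini and Plancherel,
\begin{align}
\widehat{K_a}(\xi)&=\int W_\xi(\mu)\,e^{-2\pi j\mu a}\,\widehat{\nu_a}(2\mu-\xi)\,d\mu,\label{eq:Khat}\\
\hat P(\xi)&=\int W_\xi(\mu)\,e^{-2\pi j\mu T}d\mu,\nonumber
\end{align}
where $W_\xi(\mu)=\hat f(\xi-\mu)\overline{\hat g(\mu)}$ is integrable. Equality of the traces gives $R=R'$ almost everywhere, so $K_a=K'_a$ for almost every $a$. The map $a\mapsto\nu_a$ is continuous into $L^1$, so \eqref{eq:Khat} is continuous in $a$. Hence $\widehat{K_a}=\widehat{K'_a}$ for every $a$.

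If an integrable function $\nu$ vanishes outside $[0,\epsilon]$, Bernstein's inequality bounds the derivative of $\hat\nu$ by $2\pi\epsilon\|\hat\nu\|_\infty$. Thus
\[
|\hat\nu(\omega)-\hat\nu(0)|\leq2\pi\epsilon|\omega|\,\|\hat\nu\|_\infty .
\]
Together with \eqref{eq:bound}, this shows that $\widehat{\nu_{a_n}}/m_n\to1$ pointwise and boundedly. Likewise, $\widehat{\nu'_{a_n}}/m_n\to c$ along a subsequence. By dominated convergence in \eqref{eq:Khat}, the numbers $\widehat{K_{a_n}}(\xi)/m_n$ converge along that subsequence both to $\hat P(\xi)$ and to $c\widehat{P'}(\xi)$.
\end{proof}

Now let $S$ be symmetric, let $x$ be as in statement 2) of the theorem, and let $x'$ have the same PG trace. By Proposition~\ref{prop:trivial} we may reflect both pulses if necessary, and so assume that $x/|x|\to1$ at the leading end. Here $\nu_a(t)=\overline{x(t)}|x(t+a)|^2$, and therefore
\begin{equation}\label{eq:nocancel}
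\widehat{\nu_a}(0)=(1+o(1))\|\nu_a\|_1\qquad(a\uparrow T).
\end{equation}
We have no information on the phase of $x'$. However, the PG gate is real, so $\nu_a=\overline{y_a}$ and $\nu'_a=\overline{y'_a}$. Consequently,
\begin{equation}\label{eq:measured}
|\widehat{\nu'_a}(\omega)|=\sqrt{Z(-\omega,a)}=|\widehat{\nu_a}(\omega)|\leq\|\nu_a\|_1 .
\end{equation}
Use Lemma~\ref{lem:duration} to choose $a_n\uparrow T$ with $\nu_{a_n}\neq0$. Then \eqref{eq:bound} holds for large $n$, and Lemma~\ref{lem:edge} yields $P=cP'$. By \eqref{eq:measured}, $|c|=1$. After replacing $x'$ by $cx'$, we have
\[
P(s)=x(s)|x(T-s)|^2=x'(s)|x'(T-s)|^2 .
\]

By symmetry of $S$, both $P(s)$ and $P(T-s)$ are nonzero for almost every $s\in S$. At such points,
\[
|x(T-s)|^3=\frac{|P(s)|^2}{|P(T-s)|}=|x'(T-s)|^3 .
\]
So both $x(s)$ and $x'(s)$ are given by \eqref{eq:inv2}, and $x'=x$ on $S$. If $x'$ were nonzero on a set of positive measure outside $S$, both its norms would exceed those of $x$, contradicting \eqref{eq:energy}. Hence $x'=x$.

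To verify \eqref{eq:inv1}, note that $f(t+\cdot)\overline{g(t+a-\cdot)}\to P$ in $L^1$ as $a\uparrow T$, uniformly in $t\in[0,T-a]$. This is because translation is continuous in $L^2$. The formula now follows from \eqref{eq:K}, \eqref{eq:nocancel} and \eqref{eq:measured}.

Conversely, let $x$ be the indicator function of $S$. Its phase is constant, and $f=g=x$. By Proposition~\ref{prop:trivial}, the indicator of $-S$ has the same trace. If $x$ is determined, then $-S$ is a translate of $S$, which means that $S$ is symmetric. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{cor:discrete}]
Let $\mathbf{x}'$ have the same trace, and let $S'$ be its support. The delays at which the trace is nonzero form the set $S'-S'=S-S$ modulo $N$. This set lies in $[-T,T]$ and contains $T$. Shift $\mathbf{x}'$ so that $0\in S'$, and represent $S'$ in $[-T,T]$. Its diameter is at most $2T<N-T$ and is congruent to an element of $[-T,T]$, so it is at most $T$. After another shift, $\{0,T\}\subset S'\subset[0,T]$.

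Let $\mathbf{R}[\cdot,m]$ be the inverse DFT of $\mathbf{Z}[\cdot,m]$. The discrete form of \eqref{eq:K} at $a=T$ has a single term:
\[
\mathbf{R}[s,T-s]=\overline{\mathbf{x}[0]}\,|\mathbf{x}[T]|^2\cdot\mathbf{x}[s]\,|\mathbf{x}[T-s]|^2 .
\]
The first factor has modulus $\sqrt{\mathbf{Z}[0,T]}>0$, and the same identity holds for $\mathbf{x}'$. Thus $P=cP'$ with $|c|=1$. We conclude as above, using $\sum_{k,m}\mathbf{Z}[k,m]=N\|\mathbf{x}\|_2^2\|\mathbf{x}\|_4^4$.
\end{proof}

\section{Proof of Theorem \ref{thm:sd}}\label{sec:sd}

We first recover $x^3$ by Lemma~\ref{lem:edge}, and then use the frequency marginal to select the cube root.

Let $x$ be regular and let $x'$ have the same trace. By Lemma~\ref{lem:duration}, we may assume that both occupy $[0,T]$. Put $\epsilon=T-a$. Since $\phi$ is continuous at both ends, for small $\epsilon>0$ we have
\begin{equation}\label{eq:sector}
0<\|\nu_a\|_1\leq2|\widehat{\nu_a}(0)| .
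\end{equation}

In case 1), $|\nu_a(t)|$ is comparable to $t^{2\alpha}(\epsilon-t)^\beta$ on $[0,\epsilon]$. So $\|\nu_a\|_1$ and $\sqrt\epsilon\,\|\nu_a\|_2$ are both comparable to $\epsilon^{2\alpha+\beta+1}$. By \eqref{eq:m1}, $\|\nu'_a\|_2=\|\nu_a\|_2$. Hence
\[
\|\widehat{\nu'_a}\|_\infty\leq\sqrt\epsilon\,\|\nu'_a\|_2=O(\|\nu_a\|_1),
\]
and \eqref{eq:bound} holds. In case 2), the bound \eqref{eq:sector} also holds for $\nu'_a$. Exchanging the two pulses if necessary, we have $|\widehat{\nu'_a}(0)|\leq|\widehat{\nu_a}(0)|$ along a sequence $a\uparrow T$, and \eqref{eq:bound} holds again.

In both cases $P=cP'$. Since $P\neq0$ almost everywhere on $[0,T]$, we have $c\neq0$, and $x'\ne0$ almost everywhere there. For THG,
\[
P(s)=x(s)^2\,\overline{x(T-s)},\qquad x(s)^3=P(s)^2/\,\overline{P(T-s)},
\]
while for SD,
\[
P(s)=x(s)^2x(T-s),\qquad x(s)^3=P(s)^2/P(T-s).
\]
The same identities hold for $x'$. Therefore $(x')^3=\kappa^3x^3$ for a constant $\kappa$, and $|\kappa|=1$ by \eqref{eq:energy}. After dividing $x'$ by $\kappa$, we have $x'=\chi x$, where $\chi$ is measurable and $\chi^3=1$.

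It remains to prove that $\chi$ is constant. By \eqref{eq:m2}, the trace determines the integral of
\[
H_s(t_1,t_2)=f(t_1+s)\overline{f(t_1)}\;g(t_2+s)\overline{g(t_2)}
\]
over $[0,T-s]^2$, for every $s\in(0,T)$. Let $s$ be so small that $|\phi(t+s)-\phi(t)|<\pi/9$ throughout $[0,T-s]$. Then, almost everywhere, $H_s\ne0$ and $|\arg H_s|<\pi/3$. Multiplying such a number by $e^{\pm2\pi j/3}$ strictly decreases its real part. With $\delta_s(t)=\chi(t+s)/\chi(t)$, we have
\[
H'_s(t_1,t_2)=\delta_s(t_1)^2\,\delta_s(t_2)^{\pm1}H_s(t_1,t_2),
\]
where the sign is $+$ for THG and $-$ for SD. The integrals of $H_s$ and $H'_s$ agree, so the multiplier equals $1$ almost everywhere. It follows that $\delta_s$ is almost everywhere equal to a single cube root of unity. Moreover,
\[
(T-s)\,|\delta_s-1|=\int_0^{T-s}|\chi(t+s)-\chi(t)|\,dt
\]
tends to $0$ with $s$. Thus $\delta_s=1$ for all small $s$, and $\chi$ is constant almost everywhere. \hfill$\square$

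\section{Proof of Theorem \ref{thm:generic}}\label{sec:generic}

Fix a third-order geometry and write $Z_x$ for the trace of $x$. The map $(f,g)\mapsto\hat y_\tau(\omega)$ is bilinear and bounded into $L^2(\R^2)$. Hence $x\mapsto Z_x$ is continuous from $X$ to $L^1(\R^2)$. The main step is a compactness property of this map.

\begin{lem}\label{lem:compact}
If $Z_{x_n}$ converges in $L^1(\R^2)$ to a nonzero function, then suitable shifts of a subsequence of $(x_n)$ converge in $X$.
\end{lem}

\begin{proof}
We use two standard facts. First, a bounded sequence $(h_n)$ in $L^2$ is relatively compact if both $|h_n|^2$ and $|\hat h_n|^2$ are tight, that is, have uniformly small tails \cite{pego}. Second, let $U_n,V_n$ be independent random variables with $U_n+V_n$ tight, and let $-b_n$ be a median of $V_n$. Then
\[
\Pr(|U_n-b_n|>r)\leq2\Pr(|U_n+V_n|>r),
\]
so $U_n-b_n$ is tight, and hence so is $V_n+b_n$.

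Let $p_n=x_n/\|x_n\|_2$. Let $q_n=|x_n|^2/\|x_n\|_4^2$ for PG, and $q_n=x_n^2/\|x_n\|_4^2$ otherwise. These are unit vectors in $L^2$. The normalized marginals of $Z_{x_n}$ converge in $L^1$, so they are tight. By \eqref{eq:m1} and the second fact, we can shift $x_n$ so that both $|p_n|^2$ and $|q_n|^2$ are tight. By \eqref{eq:m2} and the same fact, there are real $b_n$ such that
\[
\tilde p_n=p_ne^{-2\pi jb_nt},\qquad \tilde q_n=q_ne^{2\pi j\sigma b_nt}
\]
have tight power spectra. Here $\sigma=-1$ for SD, and $\sigma=1$ otherwise. Along a subsequence, $\tilde p_n\to p$ and $\tilde q_n\to q$ in $L^2$ and almost everywhere, where $p,q$ are unit vectors.

Set $\lambda_n=\|x_n\|_2^2/\|x_n\|_4^2$, so that $|\tilde q_n|=\lambda_n|\tilde p_n|^2$. Evaluating at a point of convergence where $p\neq0$ shows that $\lambda_n$ has a finite limit $\lambda$. Then $|q|=\lambda|p|^2$, so $\lambda>0$. Furthermore,
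\[
\tilde q_n=\lambda_n\times\begin{cases}
|\tilde p_n|^2e^{2\pi jb_nt}&\text{for PG},\\
\tilde p_n^{\,2}\,e^{2\pi jb_nt}&\text{for SD},\\
\tilde p_n^{\,2}\,e^{6\pi jb_nt}&\text{for THG}.
\end{cases}
\]
Thus the exponential converges almost everywhere on $\{p\neq0\}$ to a function of modulus one. By the Riemann--Lebesgue lemma, $(b_n)$ is bounded, and we may assume that it converges. Then $p_n$ and $q_n$ converge in $L^2$ and almost everywhere.

By \eqref{eq:energy}, $\|x_n\|_2^6=\lambda_n^2\|Z_{x_n}\|_1$. Hence $\|x_n\|_2$ and $\|x_n\|_4$ have positive finite limits. It follows that $x_n$ converges in $L^2$ and almost everywhere to some $x_\infty$, and that $|x_n|^2\to|x_\infty|^2$ in $L^2$. In particular, $\|x_n\|_4\to\|x_\infty\|_4$. Together with convergence almost everywhere, this gives convergence in $L^4$.
\end{proof}

The function $\dist$ is a continuous pseudometric, invariant under shifts of either argument. Translates of a pulse tend weakly to zero as the shift tends to infinity, so two pulses are at distance zero only if $x'\sim x$. Let $\mathcal B_k$ be the set of pulses $x$ for which some $x'$ satisfies $Z_{x'}=Z_x$ and $\dist(x,x')\geq1/k$.

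Suppose that $x_n\in\mathcal B_k$ converges to a pulse $x$. Applying Lemma~\ref{lem:compact} to the corresponding $x'_n$ shows that $x\in\mathcal B_k$. Thus $\mathcal B_k$ is closed in $X\setminus\{0\}$. The determined pulses are those outside every $\mathcal B_k$, so they form a $G_\delta$ set.

For density, take a smooth function $h$ supported in a compact interval $I$. Its range has measure zero in $\C$, so there are arbitrarily small $c\notin h(I)$. Consider the pulse equal to $h-c$ on $I$ and to zero elsewhere. It is regular and has power-law edges with $\alpha=\beta=0$. By Theorems~\ref{thm:pg} and~\ref{thm:sd} it is determined, and such pulses are dense in $X$.

Finally, let $x$ be determined and let $Z_{x_n}\to Z_x$. By Lemma~\ref{lem:compact}, every subsequence of $(x_n)$ has a further subsequence whose shifts converge to a pulse with trace $Z_x$. That pulse is equivalent to $x$. Hence $\dist(x,x_n)\to0$. \hfill$\square$

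\section{Proof of Theorem \ref{thm:shg}}\label{sec:shg}

The two pulses will be
\begin{equation}\label{eq:xpm}
x_\pm=u+w\pm jv,
\end{equation}
with $u$ and $v$ real and even. The functions $u\pm jv$ are conjugate reflections of each other, so they have the same trace. The term $w$ destroys this symmetry and fills all gaps. We arrange it so that it never interferes with the sign of $v$.

\subsection{Resonances}

Let $\T=\R/\mathbb Z$, and let $I,\Omega\subset\T$ be compact. We say that a Schwartz function $h$ \emph{lives on} the cell $I\times\Omega$ if $h(t)=0$ for $t\bmod1\notin I$ and $\hat h(\omega)=0$ for $\omega\bmod 1\notin\Omega$. Put
\[
V(f,g)(\omega,\tau)=\int f(t)g(t+\tau)e^{-2\pi j\omega t}dt .
\]
If $f_i$ lives on $I_i\times\Omega_i$, then $V(f_1,f_2)$ vanishes unless $\tau\in I_2-I_1$ and $\omega\in\Omega_1+\Omega_2$ modulo $1$. Therefore
\begin{equation}\label{eq:term}
V(f_1,f_2)\,\overline{V(f_3,f_4)}
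\end{equation}
vanishes identically unless the four cells contain points $z_i=(t_i,\omega_i)$ with
\begin{equation}\label{eq:four}
t_2-t_1=t_4-t_3,\qquad \omega_1+\omega_2=\omega_3+\omega_4 .
\end{equation}
These equations are invariant under the permutations $(12)(34)$ and $(13)(24)$. So any one of the points can be moved to the fourth place. When $z_4=(0,0)$, the equations become
\begin{equation}\label{eq:res}
t_1=t_2+t_3,\qquad\omega_3=\omega_1+\omega_2 .
\end{equation}
We call a triple satisfying \eqref{eq:res} \emph{resonant}. Resonance is preserved if we exchange the two coordinates of every point and also exchange $z_1$ with $z_3$.

Let $\Sigma=\{0,\pm1/4\}\subset\T$, and let $\Sigma_\rho$ be its open $\rho$-neighborhood.

\begin{lem}\label{lem:cover}
There are $\rho>0$, points $\theta_0=1/2,\theta_1,\dots,\theta_r$ in $\T$, and an open cover $O_0,\dots,O_r$ of $\T$ with the following properties.
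\begin{enumerate}
\item $O_0=\Sigma_{2\rho}$, and its closure contains none of $\theta_0,\dots,\theta_r$. For $k\geq1$, the set $O_k$ is disjoint from $\Sigma_\rho$.
\item Let $\Gamma_k=(O_k\times\{\theta_k\})\cup(\{\theta_k\}\times O_k)$. If $\Gamma_{k_1}\times\Gamma_{k_2}\times\Gamma_{k_3}$ contains a resonant triple, then $k_1=k_2=k_3=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $J_0=\Sigma_{1/60}$, a union of three arcs of length $1/30$. Cover $\T\setminus\Sigma$ by finitely many open arcs of length at most $1/30$ that do not meet $\Sigma$. List each arc $13$ times, to obtain $J_1,\dots,J_r$. Give $J_k$ a label $\theta_k$, so that two conditions hold:
\begin{itemize}
\item the $13$ labels of any one arc are at mutual distances greater than $1/15$;
\item $1,\theta_1,\dots,\theta_r$ are linearly independent over $\mathbb Q$.
\end{itemize}
Small perturbations of the multiples of $1/13$ achieve this.

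Let $D$ be the finite set of nonzero elements of $\T$ of the form $s=\pm\theta_k\pm\theta_l$, with $0\leq k,l\leq r$. By independence, each $s\in D$ is irrational and determines the unordered pair $k,l$, and at most one of these indices is $0$. Let $\Phi(s)$ be the union of the four sets $\pm J_k\pm J_l$. It is a union of at most $12$ arcs, each of length at most $1/15$. So it misses at least one of the $13$ labels of every arc.

Choose $\rho$ so small that the closure of $O_0=\Sigma_{2\rho}$ lies in $J_0$ and avoids $D$ and all the $\theta_k$. For $m\geq1$, put
\[
O_m=J_m\setminus\Big(\overline{\Sigma_\rho}\cup\{s\in D:\theta_m\in\Phi(s)\}\Big).
\]
These sets are open. A point outside $O_0$ lies in one of the arcs and is retained in at least one of its $13$ copies. Hence the sets cover $\T$, and property 1) holds.

Consider a resonant triple as in 2). Call the points of $O_k\times\{\theta_k\}$ horizontal, and those of $\{\theta_k\}\times O_k$ vertical. By the symmetry of \eqref{eq:res}, we may assume that at least two points are horizontal.

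If all three are horizontal, then $\theta_{k_3}=\theta_{k_1}+\theta_{k_2}$. The labels generate a group isomorphic to $(\mathbb Z/2)\oplus\mathbb Z^r$, which has a homomorphism to $\mathbb Z/2$ sending every label to $1$. So this equation is impossible.

Otherwise, two points are horizontal, with indices $k,l$, and the third is $(\theta_m,s)$ with $s\in O_m$. By \eqref{eq:res}, for suitable signs,
\[
s=\pm\theta_k\pm\theta_l,\qquad\theta_m\in\pm J_k\pm J_l .
\]
If $s\neq0$, then $s\in D$, so $m\geq1$ and $\theta_m\in\Phi(s)$. This contradicts the definition of $O_m$. Thus $s=0$, which forces $m=0$ and $k=l$, and so $1/2\in\pm J_k\pm J_k$.

Suppose that $k\geq1$. The arc $J_k$ is too short to contain two points that differ by $1/2$. If two of its points had sum $1/2$, their midpoint in the arc would be $\pm1/4$, whereas $J_k$ avoids $\Sigma$. Hence $k=l=m=0$.
\end{proof}

\subsection{Construction of the pulses}

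Choose smooth functions $b_k\geq0$ on $\T$, compactly supported in $O_k$ and with no common zero, such that $b_0$ is even. To obtain them, take a partition of unity and symmetrize its first member. We view them as periodic functions on $\R$, and fix real representatives of the $\theta_k$.

Let $\delta>0$. Let $\eta$ be an even, strictly positive Schwartz function whose Fourier transform vanishes outside $[-\delta,\delta]$. For example, take a nonzero real even Schwartz function with spectrum in $[-\delta/2,\delta/2]$, square it, and convolve with a Gaussian. Define
\begin{align*}
h_0(t)&=b_0(t)\cos(\pi t)\,\eta(t),\\
h_k(t)&=b_k(t)\,e^{2\pi j\theta_kt}\,\eta(t),\qquad 1\leq k\leq r,
\end{align*}
and let $h_k^*$ be the complex conjugate of $\hat h_k$. The Fourier transform of $h_k^*$ is $\overline{h_k}$. Expanding $b_k$ in a Fourier series shows that $h_k$ lives on
\[
\supp b_k\times[\theta_k-\delta,\theta_k+\delta],
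\]
and that $h_k^*$ lives on the transposed cell. We give both cells the index $k$.

Let $v$ be $\eta$ times a nonzero, real, even, smooth periodic function supported in $[-\delta,\delta]$ modulo $1$. Then $v$ lives on $[-\delta,\delta]^2$. Finally, for complex coefficients $c_k,d_k$, set
\[
u=h_0+h_0^*,\qquad w=\sum_{k=1}^r(c_kh_k+d_kh_k^*),
\]
and define $x_\pm$ by \eqref{eq:xpm}. The functions $u=\hat u$, $v$ and $\hat v$ are real and even.

Fix $\delta<\rho/3$ so small that the following hold.
\begin{enumerate}
\item[(a)] Every interval $[\theta_k-\delta,\theta_k+\delta]$, $0\le k\le r$, is disjoint from $O_0$.
\item[(b)] If \eqref{eq:four} has a solution with one point in $[-\delta,\delta]^2$ and the other three in indexed cells, then all three indices are $0$.
\end{enumerate}
To see that (b) can be achieved, suppose that it fails along a sequence $\delta\to0$. The compact sets $\supp b_k$ do not depend on $\delta$. Passing to a subsequence and a limit, we obtain a resonant triple that contradicts Lemma~\ref{lem:cover}.

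\subsection{Verification}

\emph{The traces agree.} Expand $|V(x_\pm,x_\pm)|^2$ into multiples of terms \eqref{eq:term}, in which each $f_i$ is $v$, some $h_k$ or some $h_k^*$. Only terms containing $v$ once or three times depend on the sign.

Consider such a term that also contains a function of index $k\geq1$. If $v$ occurs once, the term vanishes by (b). If $v$ occurs three times, \eqref{eq:four} places the remaining point in $[-3\delta,3\delta]^2$. This is impossible, since one of its coordinates lies in $O_k$. So the term vanishes in this case as well.

The difference of the two traces is therefore the same as for $w=0$. In that case $x_-(t)=\overline{x_+(-t)}$, and the difference is zero by Proposition~\ref{prop:trivial}.

\emph{The magnitudes agree.} If $v(t)\neq0$, then $t\in\Sigma_\rho$ modulo $1$, so $w(t)=0$ by Lemma~\ref{lem:cover} and (a). At such a point, $x_+(t)$ and $x_-(t)$ are complex conjugates. At all other points they are equal. The same argument applies to $\hat x_\pm$.

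\emph{There are no zeros.} Fix $k\geq1$ and all coefficients other than $c_k$. On the open set $\{h_k\neq0\}$, the equation $x_+(t)=0$ expresses $c_k$ as a smooth function of the real variable $t$. The range of this function has measure zero in $\C$. By Fubini's theorem, for almost every choice of coefficients, $x_+$ has no zero on the union of the sets $\{h_k\neq0\}$, $k\geq1$.

At any other point, $b_0(t)>0$, so $t\in O_0$ modulo $1$. By (a), all the $h_k^*$ vanish there. Hence
\[
\operatorname{Re}x_+(t)=b_0(t)\cos(\pi t)\,\eta(t)\neq0,
\]
because $1/2\notin O_0$. The same reasoning, with $d_k$ in place of $c_k$, applies to
\[
\hat x_+=u+j\hat v+\sum_{k=1}^r\big(c_k\overline{h_k^*}+d_k\overline{h_k}\big).
\]
The coefficients for which $\hat w$ is real form a proper real subspace of $\C^{2r}$. We can therefore fix coefficients for which $x_+$ and $\hat x_+$ have no zeros and $\hat w$ is not real.

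\emph{The pulses are inequivalent.} Near $\omega=1/4$, both $\hat x_+$ and $\hat x_-$ equal the real, nonvanishing function $h_0$. A trivial ambiguity would give
\[
\hat x_-=e^{j(\psi-2\pi t_0\omega)}\hat x_+\quad\text{or}\quad
\hat x_-=e^{j(\psi-2\pi t_0\omega)}\overline{\hat x_+}.
\]
In either case the exponential equals $1$ near $\omega=1/4$, and hence everywhere. The first alternative then gives $v=0$, and the second says that $\hat w$ is real. Both are false. \hfill$\square$

\section{Discussion}\label{sec:disc}

We have shown that third-order FROG determines explicit classes of finite-duration pulses, with no exceptional set, and a Baire-generic pulse of $L^2\cap L^4$. For PG FROG we identified exactly the bounded supports on which all pulses with a convergent phase at one end are determined. We have also shown that exact ambiguities of SHG FROG do not require gaps in time or frequency.

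These results concern different classes, since the pulses of Theorem~\ref{thm:shg} have neither finite duration nor finite bandwidth. Still, PG FROG does tell that pair apart. The Fourier transform in $\tau$ of the PG function $R(s,\tau)$ is
\[
\int x(t+s)\overline{x(t)}e^{2\pi j\xi t}dt\;\int g(t+s)g(t)e^{-2\pi j\xi t}dt .
\]
The second factor is common to $x_+$ and $x_-$, and it is positive at $\xi=0$ for every $s$. Equal PG traces would force the first factors, and their derivatives in $\xi$, to agree at $\xi=0$. After a Fourier transform in $s$, this says that $\hat x_+$ and $\hat x_-$ have the same modulus and the same logarithmic derivative. The pulses would then differ by a global phase, which they do not.

Several questions remain. The uniqueness proof of Theorem~\ref{thm:pg} uses the phase assumption only through
\[
\limsup_{a\uparrow T}\ \frac{Z(0,a)}{\sup_\omega Z(\omega,a)}>0,
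\]
where $0/0$ is read as $0$. This is a condition on the measured trace, and we do not know whether it can be dropped. We also do not know whether every band-limited pulse without spectral gaps is determined by its third-order traces, or how many delays are needed. Finally, Theorem~\ref{thm:generic} gives continuity of the inversion but no rate. Formula \eqref{eq:inv1} divides by a small quantity, so a noise-robust version will need to use more of the trace.

\appendix[Proof of Proposition \ref{prop:trivial}]

\begin{enumerate}
\item Replacing $x$ by $e^{j\psi}x(\cdot-t_0)$ replaces $y_\tau$ by $e^{jk\psi}y_\tau(\cdot-t_0)$. Here $k=1$ for PG and SD, $k=2$ for SHG and $k=3$ for THG. The Fourier magnitude is unchanged.
\item In every geometry, conjugate reflection of $x$ acts as conjugate reflection on both $f$ and $g$. It therefore replaces $y_\tau(t)$ by $\overline{y_{-\tau}(-t)}$, whose Fourier transform is $\overline{\hat y_{-\tau}(\omega)}$. If $f=g$, then $y_{-\tau}(t)=y_\tau(t-\tau)$, so $Z$ is even in $\tau$. \hfill$\square$
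\end{enumerate}

\end{document}
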